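# Realizable degree anonymization in social networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Social networks are often released for analysis with the names of their members removed. This does not protect a member whose degree is rare and known to an adversary. Liu and Terzi [11], and then Clarkson, Liu and Terzi [6], therefore proposed to edit the graph until every degree is shared by at least $k$ nodes.

Their method first replaces the degree sequence by the closest $k$-anonymous integer vector, and then looks for a graph with those degrees. The main theorem of [6] performs the first step in time $O(nk)$, and Stamm and Schaub [17] have since reduced this to $O(n)$. Two difficulties remain.

- The closest $k$-anonymous vector need not be the degree sequence of any graph. The remedy in [6] is to add noise and try again, with no guarantee on the cost.
- Even when a graph with these degrees exists, the method does not bound its number of edge changes in terms of the optimum.

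This leads to the question studied here: *Can the degrees be anonymized optimally among sequences that belong to actual graphs, and can an anonymous graph be found provably close to the input?*

We answer both parts for simple graphs with $n$ nodes and $m$ edges, when both edge additions and deletions are allowed. Let $L$ be the $L_1$ cost of the vector computed in [6]. Let $\mathrm{OPT}$ be the least number of edge changes that make the graph $k$-degree anonymous.

1. The closest $k$-anonymous *realizable* sequence can be computed exactly in time $O(n+k^7m+k^9)$. This is polynomial for all $k$, and linear in the size of the graph for fixed $k$ (Theorem 1).
2. For all $k$, in time $O(n+m)$, one can construct a $k$-degree anonymous graph with degree cost at most $2L+6k$, using at most $2L+7k\le 4\,\mathrm{OPT}+7k$ edge changes (Theorem 2).
3. For all $k$, in polynomial time, one can construct such a graph using at most $32\,\mathrm{OPT}$ edge changes (Theorem 3). Computing $\mathrm{OPT}$ is NP-hard. Under the Almost-Exponential Time Hypothesis of [12], no fixed ratio below $3$ is achievable in polynomial time (Theorem 4).

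Theorems 1 and 3 treat the degree cost and the number of edge changes separately. We do not claim that one graph attains both guarantees.

## 2 Related work

Stamm and Schaub [17] solve univariate microaggregation on sorted data in linear time. Their result covers the first step of [6], but does not address realizability. Salas and Torra [15] study regular and $k$-anonymous approximations of degree sequences, and obtain realizability from a sufficient condition.

Hartung *et al.* [10] prove that anonymization by additions alone is NP-hard, and our hardness proof adapts the idea of their reduction. For the same model, Hartung, Hoffmann and Nichterlein [9] enumerate anonymous sequences and test whether the sequence of degree *increments* is realizable. Their open question about that problem is different from ours and is not settled here.

Bazgan *et al.* [3] show that anonymization by deletions alone has no constant-factor approximation unless P = NP. Bazgan, Cazals and Chlebíková [4] give a 2-approximation for edge rotations, under restrictions on $k$ and the number of edges. We know of no earlier constant-factor approximation for additions and deletions on all graphs.

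Deza *et al.* [7] optimize a sum of identical functions of the degrees over realizable sequences in time $O(n^5m^2)$. We borrow their idea of choosing the large degrees and the multiplicities of the small degrees in one dynamic program. The new ingredient, which gives linear time for fixed $k$, is the proximity bound of Lemma 6.

## 3 Problem definition

Let $G(V,E)$ have $V=\{1,\dots,n\}$ and degrees $d_1\ge\dots\ge d_n$, and let $2\le k\le n$. All vectors are integral, and $\|\cdot\|$ is the $L_1$ norm. We write $(p,r]=\{p+1,\dots,r\}$ and $x(p,r]=\sum_{p<i\le r}x_i$.

A vector is *$k$-anonymous* if each of its values occurs at least $k$ times. It is *realizable* if it is the degree vector of a simple graph. An *edit* adds or deletes one edge, and $\Delta(G,H)$ is the size of the symmetric difference of the edge sets of $G$ and $H$.

**Problem 1 (Degree Anonymization [6]).** *Minimize $\|x-d\|$ over $k$-anonymous vectors $x$. The optimum is $L$.*

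**Problem 2 (Realizable Degree Anonymization).** *Minimize $\|x-d\|$ over realizable $k$-anonymous vectors $x$. The optimum is $R$.*

**Problem 3 (Structural Anonymization).** *Minimize $\Delta(G,H)$ over graphs $H$ on $V$ with a $k$-anonymous degree vector. The optimum is $\mathrm{OPT}$.*

Problems 2 and 3 are the two objectives of the Graph Anonymization problem in [6]. Clearly $L\le R\le2\,\mathrm{OPT}$.

Sorting $x$ in nonincreasing order never increases $\|x-d\|$. Put $x^*_t=|\{i:x_i\ge t\}|$. For nonnegative nonincreasing vectors,
$$\|x-y\|=\sum_{t\ge1}|x^*_t-y^*_t|.\tag{1}$$

Realizability can almost double the cost, and it can also add a term of order $k$.

**Observation 1.** *For $k\ge3$ and $n\ge2k$ there are graphs with $L\le n-k$ and $R\ge(2-2/k)(n-k)$. There are also graphs with $L=1$ and $R\ge k-1$.*

*Proof.* Take $k-1$ nodes adjacent to all other nodes, and no further edges. Raising $d_k$ to $n-1$ shows $L\le n-k$. A sorted $k$-anonymous $x$ has $x_1=\dots=x_k=v$. Put $e=\sum_{i>k}|x_i-d_i|$. If $x$ is realizable, then
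$$kv\le k(k-1)+x(k,n]\le(k-1)n+e.$$
Hence $\|x-d\|\ge(k-1)(n-1-v)+(v-k+1)+e\ge(2-2/k)(n-k)$.

For the second claim, subdivide one edge of a large cubic graph. Then $L=1$. As $n$ is odd, a realizable $k$-anonymous vector has at least $k$ entries different from $3$. □

**Definition 1.** *A* grouping *splits $V$ into intervals $(p',p]$, called* groups*. Their endpoints, including $0$ and $n$, are the* cuts*. In a* $k$-grouping *all group sizes lie in $[k,2k-1]$. A vector is* flat *if it is constant on each group. The* range *of $(p',p]$ is $[d_p,d_{p'+1}]$, and a vector is* in range *if each entry lies in the range of its group.*

A flat vector in range is nonincreasing. A flat vector on a $k$-grouping is $k$-anonymous.

## 4 Overview of the Approach

We first give a condition on partial sums under which a degree vector can be reached with few edits. An algorithm called `Repair` enforces this condition by lowering large degrees and raising small ones. We use these tools in three ways.

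1. Comparing an optimal solution of Problem 2 with the output of `Repair` shows that the solution is almost in range. An exact dynamic program then needs few states.
2. Applying `Repair` to an optimal solution of Problem 1 gives the linear-time construction. Its approximation ratio is constant when $\mathrm{OPT}\ge k/4$.
3. When $\mathrm{OPT}<k/4$, the input determines the degree values of an optimal graph. We list polynomially many vectors, one of which can be reached cheaply from that graph.

## 5 Degree Anonymization

### 5.1 Basics on realizability

We need three known facts.

**Lemma 1** ([8, 18]). *A nonnegative nonincreasing vector $x$ with even sum is realizable if and only if*
$$S_p:=p(p-1)+\sum_{i>p}\min\{p,x_i\}-x(0,p]\ \ge\ 0$$
*for all $p$. It suffices to check $p=n$ and those $p$ with $x_p>x_{p+1}$.*

**Lemma 2** (the jump-system property [5]). *If $y$ is realizable and $y_u\ne d_u$, then some realizable vector arises from $y$ by two unit steps, each toward $d$, the first in coordinate $u$.*

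To obtain the two steps, flip a maximal alternating trail from $u$ in the symmetric difference of $G$ and a realization of $y$. The trail starts with an edge of the graph in which $u$ has the larger degree.

**Lemma 3** (edge rotation; see [14]). *If a graph has degrees $y$ and $1\le j\le y_u-y_v$, then $2j$ edits move $j$ units of degree from $u$ to $v$ and change no other degree.*

Indeed, $u$ has at least $y_u-y_v$ neighbors $w\ne v$ that are not adjacent to $v$. Replace $uw$ by $vw$ for $j$ of them.

### 5.2 The `Transfer` algorithm

**Definition 2.** *Let $x$ be flat on some grouping, with $x_i\ge x_j-1$ for all $i<j$. A* frame *for $x$ is a pair of cuts $a\le b$ such that $(a,b]$ is empty or a single group, and*
$$x_i\ge a-1\ \ (i\le a),\qquad a\le x_i\le b-1\ \ (a<i\le b),\qquad x_i\le b\ \ (i>b).$$
*These three parts of $V$ are the* head*, the* middle *and the* tail*. A vector $y$* dominates *$x$ if, for some frame,*
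$$x(0,p]\le y(0,p]\ \text{ for all cuts }p\le a,\qquad x(p,n]\ge y(p,n]\ \text{ for all cuts }p\ge b.$$

**Lemma 4.** *Suppose that the degree vector $y$ of a graph $H$ dominates $x$, and that $x$ has even sum. Then some graph $H'$ has degree vector $x$ and*
$$\Delta(H,H')\le\|x-y\|+\tfrac12\big|x(0,n]-y(0,n]\big|.\tag{2}$$

*Proof.* We describe an algorithm, `Transfer`, during which $y$ denotes the current degree vector. Call node $i$ *high* if $y_i>x_i$ and *low* if $y_i<x_i$.

Suppose that $u$ is high, $v$ is low, and the group of $u$ is not after that of $v$. Put $j=\min\{y_u-x_u,\,x_v-y_v\}$. Then $y_u-y_v\ge2j-1\ge j$, so Lemma 3 moves $j$ units from $u$ to $v$. We say that this *settles* the pair. It uses $2j$ edits, lowers $\|x-y\|$ by $2j$, and creates no new high or low node.

*Phase 1.* Visit the head groups $(p',p]$ from first to last. While the current group has a low node, settle it with a high node in $(0,p]$. Such a node exists, because all moves so far were within $(0,p]$, so $y(0,p]\ge x(0,p]$ still holds. Symmetrically, visit the tail groups from last to first, and settle their high nodes with low nodes in the same or later groups. Afterwards,
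$$\text{no head node is low and no tail node is high.}\tag{3}$$

*Phase 2.* While $y(0,n]>x(0,n]$, take a high node $u$. By (3), either $u$ is in the head and $y_u\ge a$, or $u$ is in the middle and $y_u\ge a+1$. In both cases $u$ has a neighbor $w>a$. Delete $uw$.

While $y(0,n]<x(0,n]$, take a low node $u$. Either $u$ is in the tail and $y_u\le b-1$, or $u$ is in the middle and $y_u\le b-2$. In both cases $u$ has a non-neighbor $w\le b$ with $w\neq u$. Add $uw$.

Each of these edits preserves (3) and does not increase $\|x-y\|$. Both sums are even, so they become equal after exactly the number of edits given by the second term of (2).

*Phase 3.* While $y\ne x$, there are a high node $u$ and a low node $v$. By (3), $u\le b$ and $v>a$, so the pair can be settled.

Phases 1 and 3 together use at most the initial value of $\|x-y\|$ edits. □

**Running time of the `Transfer` algorithm.** Keep cross-linked adjacency lists, and lists of the available high and low nodes. To settle $u$ and $v$, mark the neighbors of $v$ and scan the list of $u$ until $j$ usable neighbors appear. This takes time $O(y_v+j+1)=O(x_v+1)$. One of the two nodes reaches its target, and $x_v\le x_u+1$, so we charge the time to that node. Each node is charged at most once per phase.

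In Phase 2, all deletions for $u$ need one scan of its list. All additions for $u$ need a scan of its list and of the first $O(x_u+1)$ nodes. The total time is $O(n+x(0,n]+y(0,n])$.

### 5.3 The `Repair` algorithm

**Lemma 5.** *Fix a $k$-grouping. Let $z$ be flat and in range, and let $H$ be a graph whose degree vector $y$ is in range. In time $O(n)$ one can compute flat vectors $x'$ and $x$ such that:*

1. *$x'$ is in range, $\|x'-z\|\le\|y-z\|+4k$, and $\|x-x'\|\le2k$;*
2. *`Transfer` turns $H$ into a graph with degree vector $x$ using at most $2\|y-z\|+7k$ edits.*

*Proof.* Let
$$h=\max\{i:d_i\ge i-1\},$$
and call the group $(a_0,b_0]$ containing $h$ *central*. Every vector in range has entries at least $d_h\ge a_0$ before this group, and at most $d_{h+1}\le b_0-1$ after it.

`Repair` starts with $x'=z$ and makes two passes.

- Visit the groups $(p',p]$ from the first to the central one. Decrease the value of the group by one while $x'(0,p]>y(0,p]$. In the central group, do so only while its value is at least $b_0$.
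- Visit the groups from the last to the central one. Increase the value of the group by one while $x'(p',n]<y(p',n]$. In the central group, do so only while its value is below $a_0$.

At most one pass changes the central group. Each inner loop can be replaced by one division, so the time is $O(n)$.

When a group is decreased, $x'(0,p']\le y(0,p']$ already holds. Its value therefore exceeds the average of $y$ on the group, and so exceeds $d_p$. Thus the value stays in range. The same argument applies to increases.

Let $v$ be the final central value, and set
$$(a,b)=\begin{cases}(b_0,b_0)&\text{if }v\ge b_0,\\(a_0,b_0)&\text{if }a_0\le v<b_0,\\(a_0,a_0)&\text{if }v<a_0.\end{cases}$$
In the first and last cases, the relevant central loop stopped because its partial-sum inequality held. Hence $y$ dominates $x'$ with frame $(a,b)$. There is one unit to spare: head entries are at least $a$, and tail entries are at most $b-1$.

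If $x'$ has even sum, put $x=x'$. Otherwise choose a group of odd size and change its value by one, as follows. Lower a head group, raise a tail group, or move the middle group within $[a,b-1]$. The last move is possible because the middle group has $b-a\ge2$ nodes. The resulting $x$ has even sum, is still dominated by $y$, and satisfies $\|x-x'\|\le 2k$.

Put $P=\sum_i\max\{z_i-y_i,0\}$ and $Q=\sum_i\max\{y_i-z_i,0\}$. Let $A$ be the total decrease in the first pass and $B$ the total increase in the second. Just before the last decrease we had $x'(0,p]>y(0,p]$, so $A\le P+2k$. Likewise $B\le Q+2k$. This proves part 1.

Write $A=P+2k-\alpha$ and $B=Q+2k-\beta$, with $\alpha,\beta\ge0$. Then $x'(0,n]-y(0,n]=\alpha-\beta$. The right side of (2), evaluated at $x'$, is at most
$$P+Q+A+B+\tfrac12|\alpha-\beta|\le2(P+Q)+4k.$$
Passing from $x'$ to $x$ adds at most $3k$. Lemma 4 now gives part 2. □

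### 5.4 Optimal sequences are almost in range

**Lemma 6.** *Let $x$ be a nonincreasing optimal solution of Problem 2, and fix a $k$-grouping on which it is flat. Obtain $z$ by moving each entry of $x$ to the nearest point of its range. Then $\|x-z\|\le6k^2$.*

*Proof.* Put $W=\|x-z\|$. Each $z_i$ lies between $x_i$ and $d_i$, so $\|z-d\|=R-W$.

Starting from $x$, apply Lemma 2 to a coordinate that is out of range, as long as one exists. All steps go toward $d$, so no entry leaves its range once it is inside. There are at most $W$ applications, and each makes at most one step inside a range. We obtain a realizable $y$ in range with $\|y-z\|\le W$.

Apply Lemma 5 to $z$ and $y$. It gives a flat $x'$ in range with $\|x'-z\|\le W+4k$, and a realizable $k$-anonymous vector within distance $2k$ of $x'$.

Consider moving the value of a group of size $s$ by one inside its range. Both ends of the range are entries of $d$ in that group, so at least one term of the cost decreases. The cost therefore grows by at most $s-2\le(1-1/k)s$. Consequently
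$$R\le(R-W)+(1-1/k)(W+4k)+2k,$$
which gives $W\le6k^2$. □

We record three consequences for this $x$:
$$|x_i-z_i|\le6k\quad\text{for all }i,\tag{4}$$
$$\sum_{t\in I}|x^*_t-d^*_t|\le2k|I|+6k^2\quad\text{for every finite set }I\text{ of positive integers},\tag{5}$$
$$\sum_{i>p}|x_i-d_i|\le2k\,d_{p+1}+6k^2\quad\text{for every cut }p<n.\tag{6}$$
Inequality (4) holds because groups have at least $k$ nodes. For (5), at most one range contains both $t-1$ and $t$, so $|z_t^*-d_t^*|\le 2k$; now apply (1) to $x$ and $z$. For (6), the lengths of the ranges after $p$ sum to at most $d_{p+1}$.

### 5.5 The `Exact_DP` algorithm

We specify the large entries of a vector by their values and the small entries by their counts.

**Definition 3.** *For $0\le a<n$, an* $a$-description *consists of:*

- *a partition of $(0,a]$ into groups of sizes in $[k,2k-1]$, with flat values $x_1\ge\dots\ge x_a\ge a$;*
- *heights $n=c_0\ge c_1\ge\cdots$, where each $c_{t-1}-c_t$ is $0$ or at least $k$, and each $c_t$ equals $a$ or exceeds $t$.*

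*We require $c_t=a$ for $t\ge a+2k$ and, if $a>0$, for $t>x_a$. For $i>a$ we set $x_i=\max\{t:c_t\ge i\}$.*

The described vector is nonincreasing and $k$-anonymous. With $e_t=\max\{a,d_t^*\}$, it satisfies
$$\|x-d\|=\sum_{i\le a}|x_i-d_i|+\sum_{t\ge1}|c_t-e_t|,\qquad x(0,n]=x(0,a]+\sum_{t\ge1}(c_t-a).\tag{7}$$

**Lemma 7.** *A described vector has $S_p=\sum_{t=1}^p(c_t-1)-x(0,p]$ for $p\le a$. It is realizable if and only if its sum is even and $S_p\ge0$ at every cut $p\le a$.*

*Proof.* For $p\le a$ we have $\sum_{i>p}\min\{p,x_i\}=\sum_{t=1}^pc_t-p^2$, which gives the formula.

Let $(p',p]$ be a maximal constant run within $(a,n]$, with value $v$ and size $s$. Then $p=c_v>v$, so
$$S_p-S_{p'}\ge p(p-1)-p'(p'-1)-sv-sp'=s(p-1-v)\ge0.$$
Thus $S_a\ge0$ implies all the remaining inequalities required by Lemma 1. □

Take the optimal $x$ of Lemma 6. Let $a$ be its last cut with $x_a\ge a$, or $0$ if there is none. Then $a<n$, and the next cut $b<a+2k$ has $x_b<b$. Put $c_t=\max\{a,x_t^*\}$. If $c_t>a$, then $c_t\ge b>x_b\ge t$. It follows that these heights give an $a$-description of $x$. We now bound the quantities that the algorithm must remember.

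*The length $a$.* If $a\ge h+2k$, then (4) gives $a\le x_a\le d_{h+1}+6k<h+6k$. If $b\le h$, then $b>x_b\ge h-1-6k$. Together these show that $|a-h|\le8k$.

*The heights.* By (5), $|c_t-e_t|\le|x_t^*-d_t^*|\le7k^2$.

*Separators.* For a cut $0<p\le a$, let $u_p$ be the point of $[x_{p+1},x_p]$ nearest to $d_p$. By (4), $|u_p-d_p|\le6k$. Put $d_0=d_1$ and $u_0=d_0+6k\ge x_1$. Separators let us keep the groups in order without storing their values.

*The counter.* For a cut $p\le a$, let $\nu_p$ be the maximum of $S_p-S_r$ over cuts $r\in[p,a]$. Then $\nu_a=0$, and the inequalities of Lemma 7 say exactly that $\nu_0=0$. For $\max\{0,p-2k+1\}\le t\le p$, define
$$\rho_{p,t}=\nu_p-\sum_{t<j\le p}(c_j-1).$$
If the group $(p',p]$ has value $v$, then
$$\nu_{p'}=\max\{0,\ \rho_{p,p'}+(p-p')v\}.\tag{8}$$

Within a group, $S_r$ is concave in $r$. Hence $\nu_p$ is unchanged if $r$ ranges over all integers in $[p,a]$. Define $\bar\rho_{p,t}$ by the same formulas, using all integers $r$ and the expression for $S_r$ in Lemma 7, but with $d,e$ in place of $x,c$. These numbers depend only on $d$ and $a$.

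If $p<a$, then $a\le x_{p+1}\le d_{p+1}+6k$. So in all cases $a-t\le d_{p+1}+8k$. By (5) and (6),
$$|\rho_{p,t}-\bar\rho_{p,t}|\le\sum_{t<j\le a}|c_j-e_j|+\sum_{p<i\le a}|x_i-d_i|\le\omega_p:=28k(d_p+k).$$

The `Exact_DP` algorithm tries every $a\in[0,n-1]$ with $|a-h|\le8k$, and builds descriptions backward. Table $T_{p,t}$ concerns partial descriptions in which $p$ is a cut, and the entries in $(p,a]$ and the heights $c_j$ with $j>t$ have been chosen. It stores their least cost in (7), indexed by:

- the separator $u$, with $|u-d_p|\le6k$;
- the height $c=c_{t+1}$, with $|c-e_{t+1}|\le7k^2$;
- the counter $\rho$, with $|\rho-\bar\rho_{p,t}|\le\omega_p$;
- the parity $\pi$ of the chosen terms of the sum in (7).

States outside these windows are discarded. The tables are filled as follows.

1. *Start.* Table $T_{a,a}$ has $\rho=0$. For each $u$, begin with the fixed cost of the heights $c_t=a$ for $t\ge a+2k$. Choose $c_{a+2k-1},\dots,c_{a+1}$ one at a time, following Definition 3 and forcing $c_t=a$ when $t>u$. After each choice keep the least cost for each height and parity.
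2. *Height step, from $T_{p,t}$ to $T_{p,t-1}$.* Choose $c_t=c$ or $c_t\ge c+k$. Subtract $c_t-1$ from $\rho$, update $\pi$, and pay $|c_t-e_t|$.
3. *Group step, from $T_{p,p'}$ to $T_{p',p'}$, where $k\le p-p'<2k$.* Choose a separator $u'$ and a value $v$ with $\max\{a,u\}\le v\le u'$. Update $\rho$ by (8), update $\pi$, and pay $\varphi(v)=\sum_{p'<i\le p}|v-d_i|$.
4. *Finish.* Accept the entries of $T_{0,0}$ with $\rho=0$, even parity, and $n-c_1$ equal to $0$ or at least $k$.

Every accepted sequence of choices is an $a$-description, and its vector is realizable by Lemma 7. By the bounds above, the choices describing the optimal $x$ stay inside all windows. The cheapest accepted entry therefore has cost $R$, and backtracking recovers an optimal vector.

**Running time of the `Exact_DP` algorithm.** Table $T_{p,t}$ has $O(k^3\omega_p)$ entries. With running minima over $c$, a height step takes constant time per entry. The height steps for one $p$ thus take time $O(k^4\omega_p)$. The start is computed in the same way.

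In a group step, put $s=p-p'$ and fix $u,u',c,\pi$ and the parity of $v$. There are $O(k^4)$ such choices. Before the maximum with $0$ is taken, we must compute
$$\rho'\longmapsto\min_v\{T_{p,p'}(\rho'-sv)+\varphi(v)\}.$$
On each residue class modulo $2s$, this is a min-plus convolution with a convex sequence of length $O(d_{p'}+k)$. The min-plus convolution of an arbitrary sequence with a convex one takes time linear in their total length [1, 2]. All residue classes together therefore take time $O(\omega_{p'})$, and all group steps into $p'$ take time $O(k^5\omega_{p'})$.

Since $h(h-1)\le2m$, we have $a=O(\sqrt m+k)$ and
$$\sum_{p=0}^a\omega_p=O\big(km+k^2(a+1)\big)=O\big(k(m+k^2)\big).$$
There are $O(k)$ values of $a$. Sorting the degrees, computing $d^*$ and writing the output take time $O(n)$. This establishes our first theorem.

**Theorem 1.** *For every simple graph and every $2\le k\le n$, a realizable $k$-anonymous sequence of minimum $L_1$ distance from the degree sequence can be computed in time $O(n+k^7m+k^9)$. Degrees may both increase and decrease.*

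## 6 Graph Construction

### 6.1 A linear-time construction

By [17, Theorem 3.9], sorted data can be partitioned in time $O(n)$ into intervals of size at least $k$ so as to minimize the total absolute deviation from the medians. For $d$ this minimum is $L$. Split long intervals to obtain a $k$-grouping, and give each group a median entry as its value. This does not increase the cost, so we obtain a flat $z$ in range with $\|z-d\|=L$.

Run `Repair` with $y=d$, and then run `Transfer` on $G$. Lemma 5 bounds both costs. The zero vector shows that $L\le2m$, so the resulting degree sum is $O(n+m)$. We obtain the following.

**Theorem 2.** *For every simple graph $G$ and every $2\le k\le n$, one can construct in time $O(n+m)$, using edge additions and deletions, a $k$-degree anonymous graph $H$ with degree vector $x$ such that*
$$\|x-d\|\le2L+6k,\qquad\Delta(G,H)\le2L+7k\le4\,\mathrm{OPT}+7k.$$

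By Observation 1, the coefficient $2$ in the first bound cannot be replaced by a smaller constant for all $k$, and an additive term of order $k$ is necessary.

### 6.2 The `Candidates` algorithm

It remains to handle inputs for which $\mathrm{OPT}$ is small compared with $k$. We first show that degrees can be permuted cheaply. The proof is the exchange argument for the total displacement of a permutation (see [13]), combined with Lemma 3.

**Lemma 8.** *If $H$ has degree vector $y$ and $x$ is a rearrangement of $y$, then $\|x-y\|$ edits suffice to give $H$ the degree vector $x$.*

*Proof.* Suppose $x\ne y$, and let $M$ be the largest value occurring at a position where they differ. Choose $v$ with $x_v=M>y_v$. Both vectors have equally many entries above $y_v$, so some $u$ satisfies $x_u\le y_v<y_u$. Also $y_u\le M=x_v$.

Exchange the degrees of $u$ and $v$ by Lemma 3. This uses $2(y_u-y_v)$ edits and lowers $\|x-y\|$ by the same amount. Repeat. □

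Fix a length $a$ and values $t_1>\dots>t_r$. Call a vector of length $a$ *admissible* if it is nonincreasing, takes only these values, and takes each at least $k$ times.

**Lemma 9.** *Given a vector $f$ of length $a$ and an integer $0\le\lambda\le k/2$, let $\mathcal F$ be the set of admissible $z$ with $\|z-f\|\le\lambda$. In polynomial time one can list admissible vectors so that, for every $z\in\mathcal F$, some listed $x$ satisfies:*

1. *$x(0,a]\equiv z(0,a]\pmod2$;*
2. *$\|x-z\|\le8\lambda$;*
3. *$x(0,p]\le z(0,p]$ for all $p\le a$.*

*Proof.* The case $r\le1$ is trivial. Represent an admissible $z$ by its boundaries $\beta_j(z)=|\{i:z_i\ge t_j\}|$, with $\beta_0=0$ and $\beta_r=a$. Admissibility means that consecutive boundaries differ by at least $k$. With $g_j=t_j-t_{j+1}$,
$$\|z-z'\|=\sum_{j=1}^{r-1}g_j|\beta_j(z)-\beta_j(z')|,\qquad z(0,p]=pt_r+\sum_{j=1}^{r-1}g_j\min\{p,\beta_j(z)\}.\tag{9}$$

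Admissible vectors correspond to paths in a layered graph with nodes $(j,\beta_j)$, where the length of a path is $\|z-f\|$. Shortest paths from both ends decide whether $\mathcal F$ is empty. If it is not, they give a member $z^0$ and all the numbers $\ell_j=\min_{z\in\mathcal F}\beta_j(z)$.

Any two members of $\mathcal F$ are within distance $2\lambda$. Thus $\gamma_j=g_j(\beta_j(z^0)-\ell_j)$ lies in $[0,2\lambda]$. Let $J\ge0$ be least with $\sum_{j=1}^J\gamma_j\ge4\lambda$, or let $J=r-1$ if there is no such index. Define $w$ by
$$\beta_j(w)=\ell_j\quad(j\le J),\qquad\beta_j(w)=\beta_j(z^0)\quad(j>J).$$
A member of $\mathcal F$ attaining $\ell_{j+1}$ shows that $\ell_j\le\ell_{j+1}-k$. Hence $w$ is admissible. Also $\|w-z^0\|\le6\lambda$.

An *upward push at $j$* increases $\beta_j$ by one, and then increases successive later boundaries by one for as long as this is needed to keep the gaps at least $k$. A *downward push* is symmetric. The list consists of $w$ and the results of all single pushes that do not move $\beta_0$ or $\beta_r$.

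Fix $z\in\mathcal F$. If the sums of $w$ and $z$ have equal parity, take $x=w$. Otherwise, by (9), some $j$ has $g_j$ odd and $\beta_j(w)\ne\beta_j(z)$.

Suppose that some such $j$ has $\beta_j(w)<\beta_j(z)$. Take the largest one, and obtain $x$ by an upward push at $j$. Say it moves the boundaries $j,\dots,j'$. For each moved index $i$,
$$\beta_i(w)=\beta_j(w)+k(i-j)<\beta_j(z)+k(i-j)\le\beta_i(z).$$
So $j'<r$, and every moved boundary moves toward that of $z$. By the choice of $j$, the numbers $g_{j+1},\dots,g_{j'}$ are even, so the parity changes.

Some $z'\in\mathcal F$ has $\beta_{j'}(z')=\beta_{j'}(w)$. Its admissibility gives $\beta_i(z')\le\beta_i(w)<\beta_i(z)$ for all moved $i$. Therefore
$$\|x-w\|=\sum_{i=j}^{j'}g_i\le\|z-z'\|\le2\lambda.$$
If instead every such $j$ has $\beta_j(w)>\beta_j(z)$, push downward at the smallest one. The symmetric argument applies.

In all cases property 1 holds, $\|x-w\|\le2\lambda$, and each $\beta_j(x)$ lies between $\beta_j(w)$ and $\beta_j(z)$. Hence $\|x-z\|\le\|w-z\|\le8\lambda$, which is property 2.

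Moreover, $\beta_j(x)\le\beta_j(z)$ for $j\le J$. If $J=r-1$, property 3 follows from (9). Otherwise there are two cases.

- If $p\ge\beta_J(z^0)$, then $x(0,p]\le w(0,p]+2\lambda\le z^0(0,p]-2\lambda\le z(0,p]$.
- If $p<\beta_J(z^0)$, then $\beta_j(z)\ge\beta_J(z^0)+k-2\lambda>p$ for every $j>J$. Each term of the partial sum in (9) is then at least as large for $z$ as for $x$. □

Assume now that $\mathrm{OPT}<k/4$. Let $y$ be the sorted degree vector of an optimal graph. Both $y$ and the unsorted vector are within distance $2\,\mathrm{OPT}$ of $d$. By Lemma 8, some graph $H$ has degree vector $y$ and
$$\Delta(G,H)\le5\,\mathrm{OPT}.$$
The vectors $y$ and $d$ differ in fewer than $k/2$ positions. Hence the values of $y$ form exactly the set $U$ of values that occur at least $k/2$ times in $d$.

Group $y$ into its maximal constant runs. Let $a$ be the last cut with $y_a\ge a$, or $0$ if there is none. If $y_{a+1}\ge a$, let $b$ be the next cut, so that $y_b\le b-1$. Otherwise let $b=a$. Then $(a,b)$ is a frame for $y$. Let $\lambda_1$ and $\lambda_2$ be the distances between $y$ and $d$ on the head and on the tail. We have $\lambda_1+\lambda_2\le2\,\mathrm{OPT}<k/2$.

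The `Candidates` algorithm does not know $y$. It tries every choice of $a$, $b$, $\lambda_1$, $\lambda_2$ and of the number of values of $U$ used by the head. Such a choice also determines the middle value, if any, and the values of the tail. For each choice it does the following.

1. Apply Lemma 9 to the head, with $f=(d_1,\dots,d_a)$.
2. Apply Lemma 9 to the tail after reversing its order and negating all values, with $f=(-d_n,\dots,-d_{b+1})$. Undo this transformation on the listed vectors.
3. Join every listed head to the middle and to every listed tail.
4. For each resulting realizable $k$-anonymous vector, find the graph with that degree vector closest to $G$.

Step 4 asks for a minimum-weight subgraph of the complete graph with prescribed degrees, where edges of $G$ have weight $-1$ and other pairs have weight $1$. This problem is solvable in polynomial time [16, Chapter 33]. The algorithm returns the best of these graphs and the graph of Theorem 2.

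For the correct choice, Lemma 9 supplies a candidate $x$ with even sum and
$$\|x-y\|\le8(\lambda_1+\lambda_2)\le16\,\mathrm{OPT}.$$
Its head, middle and tail use the same values as those of $y$. Thus $(a,b)$ is a frame for $x$, with singleton groups in the head and the tail. By property 3 of Lemma 9, $y$ dominates $x$.

Lemma 4 reaches $x$ from $H$ with at most $\frac32\cdot16\,\mathrm{OPT}=24\,\mathrm{OPT}$ edits. Step 4 therefore finds a graph within distance $29\,\mathrm{OPT}$ of $G$.

If instead $\mathrm{OPT}\ge k/4$, the graph of Theorem 2 needs at most $4\,\mathrm{OPT}+7k\le32\,\mathrm{OPT}$ edits. The two cases give the following.

**Theorem 3.** *For every simple graph and every $2\le k\le n$, with edge additions and deletions allowed, `Candidates` finds in polynomial time a $k$-degree anonymous graph using at most $32\,\mathrm{OPT}$ edits.*

### 6.3 Limits of approximation

Let $F$ be a graph on $N$ nodes, and let $2\le s\le N$. Put $B=3\binom s2$, $k=2B+s+1$ and $D=N+B+s+1$. Form $G$ by attaching leaves to the nodes of $F$ until each has degree $D$. Then add $k$ disjoint stars with $D$ leaves each, and $k-s$ disjoint stars with $D-s+1$ leaves each. If $F$ has an $s$-clique, deleting its edges shows that $\mathrm{OPT}\le\binom s2$.

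Conversely, let $H$ be $k$-degree anonymous, with degree vector $y$ and $\Delta(G,H)\le B$. At most $2B<k-s$ nodes change degree, each by at most $B$. Hence no new degree value appears, the value $D-s+1$ survives, and no node moves to or from degree $1$.

Let $X$ be the set of nodes that move from degree $D$ to $D-s+1$. Then $|X|\ge s$, no other node loses degree, and $|X|(s-1)\le2\Delta(G,H)$. In particular $|X|\le3s$.

Give node $i$ the weight $\mu_i=3/2$ if $i\in X$, and $\mu_i=-1/2$ otherwise. An edit contributes at most $1$ to $\sum_i\mu_i(d_i-y_i)$, except that a deletion inside $X$ contributes $3$. Let $e(X)$ count the edges of $G$ inside $X$, all of which belong to $F$. Then
$$\Delta(G,H)\ge3\binom s2-2e(X).\tag{10}$$
If $\Delta(G,H)\le\binom s2$, then $|X|=s$, and (10) forces $X$ to be a clique. This is a reduction from Clique.

Suppose instead that every $s$-node subgraph of $F$ has at most $\eta\binom s2$ edges. Averaging gives $e(X)\le\eta\binom{3s}2\le15\eta\binom s2$. So $\mathrm{OPT}\ge(3-30\eta)\binom s2$, an inequality that also holds when $\mathrm{OPT}>B$.

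The Almost-Exponential Time Hypothesis states that, for every $\gamma>0$, 3SAT on $q$ variables has no $O(2^{q^{1-\gamma}})$-time algorithm. Manurangsi [12, Theorem 1] shows that under this hypothesis, for every fixed $\eta>0$, no polynomial-time algorithm given $F$ and $s$ distinguishes this sparse case from the case in which $F$ has an $s$-clique. We conclude the following.

**Theorem 4.** *With $k$ part of the input, Problem 3 is NP-hard. Under the Almost-Exponential Time Hypothesis, it has no polynomial-time $(3-\varepsilon)$-approximation for any fixed $\varepsilon>0$.*

## 7 Conclusions

When edges may be both added and deleted, degree anonymization can be solved exactly with realizability enforced, in time linear in the size of the graph for fixed $k$. The number of edge changes can be approximated within a constant factor on every graph and for every $k$. We have not optimized the dependence on $k$ in Theorem 1 or the ratio in Theorem 3, and the gap between the conditional lower bound $3$ and the upper bound $32$ remains open. Our arguments use both kinds of edits, so they give no guarantee when only additions are allowed.
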